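# The Cost of a Rank-One Modification of the Cholesky Factors of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are given for the number of real arithmetic operations needed to modify the dense $LDL^T$ or Cholesky factors of an $m\times m$ positive-definite matrix after a change of rank one. It is shown that exactly $m^2$ additions are necessary and sufficient, even if all other operations are free. At least $m^2$ multiplications are also necessary, where divisions and square roots count as multiplications. The usual square-root-free recurrence is therefore optimal in additions, and optimal to within $4m$ in multiplications. A method is also given which modifies the ordinary Cholesky factor with at most $m^2+7m$ multiplications, in place of the usual $3m^2/2+O(m)$. Its residual is small whenever it runs to completion without underflow or overflow.

**1. Introduction.** A positive-definite $m\times m$ matrix can be written as $A=LDL^T=GG^T$, where $L$ is unit lower triangular, $D=\operatorname{diag}(d_1,\dots,d_m)$ and $G=LD^{1/2}$. If $\sigma=\pm1$ and $A+\sigma vv^T$ is positive definite, the modified factors are defined by

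$$\bar L\bar D\bar L^T=LDL^T+\sigma vv^T, \tag{1}$$

$$\bar G\bar G^T=GG^T+\sigma vv^T. \tag{2}$$

When $A=BB^T$, these equations describe the effect on the LDV and LQ factors, respectively, of adding or deleting a column $v$ of $B$. Problem (1) is solved by the following recurrence relations:

$$
\left.\begin{array}{l}
\text{(i) define } t_0=\sigma,\ v^{(1)}=v;\\
\text{(ii) for } j=1,2,\dots,m \text{ set}\\
\qquad p_j=v_j^{(j)},\quad \nu_j=p_j/d_j,\quad t_j=t_{j-1}+\nu_jp_j,\\
\qquad \bar d_j=d_jt_j/t_{j-1},\quad \beta_j=\nu_j/t_j,\\
\qquad v_r^{(j+1)}=v_r^{(j)}-p_jl_{rj},\quad \bar l_{rj}=l_{rj}+\beta_jv_r^{(j+1)},\quad r>j.
\end{array}\right\} \tag{3}
$$

They require $m^2$ additions and $m^2+4m$ multiplications. Forms of this method were given by Bennett (1965), Gentleman (1973), Fletcher and Powell (1974) and Gill, Golub, Murray and Saunders (1974).

Gill, Murray and Saunders (1975) obtain (3), for $\sigma=1$, from the LDV factorization. They record two differences in cost: LDV factors are cheaper to modify than LQ factors, and a subtraction which safeguards positive definiteness takes $3m^2/2+O(m)$ multiplications, against $m^2+O(m)$ for an addition. In this paper we ask whether these differences belong to the problems or only to the methods. We find that, for multiplications, they belong to the methods. Problems (1) and (2), and the safeguarded form of (1), can each be solved with $m^2+O(m)$ multiplications, and none can be solved with fewer than $m^2$.

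The lower bounds, for additions as well as multiplications, are proved in Section 3. Arguments of the kind given by Winograd (1970) and Kirkpatrick and Kedem (1977) charge at most one operation to each datum or to each result, and so stop at about $m^2/2$. We know of no larger bound in earlier work. The sparse methods of Davis and Hager (1999) are optimal in a different sense, their cost being proportional to the number of elements that change.

Section 4 gives the new method for (2). The best earlier count known to us for this problem is $3m^2/2+O(m)$ (Carlson (1973), C.-T. Pan (1990)). Section 5 treats the safeguarded subtraction. It also shows that the lower bounds for successive modifications cannot be added: for general data, a column can be *replaced* with $3m^2/2+O(m)$ multiplications on $L$ and $D$.

The lower bounds come from second derivatives. In the original variables only multiplications contribute to these, and in logarithmic variables only additions do. The reduction to quadratic forms is due to Winograd (1970) and Strassen (1973), and the removal of products by substitution goes back to V. Ya. Pan (1966). What is special here is that each column of the factors can be made to pay for its data and for its results separately.

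1.1. *Notation.* At a given point, $\delta f$ denotes the differential of a function $f$, and $f''$ the quadratic form of its second derivatives.

Let $H$ be a linear space of quadratic forms on a space $X$. We write $\rho(H)$ for the least number of products of two linear forms whose span contains $H$. This number is unchanged if all the forms are composed with a linear map onto $X$. The restriction of $H$ to a subspace $X_0$ is written $H|X_0$.

If $q(x,x^*)$ is the symmetric bilinear form belonging to $q$, a vector $u$ is *null* for $q$ when $q(u,x)=0$ for all $x$. The bilinear forms belonging to $H$, regarded as quadratic forms on $X\times X$, make up a space $H^*$.

As in Gill, Murray and Saunders (1975), $\widetilde M=\widetilde M(p,\beta)$ is the unit lower-triangular matrix with elements $p_i\beta_j$ for $i>j$. Thus $\bar L=L\widetilde M$ in (3).

**2. Programs.** A *program* is a finite sequence of quantities. Each is a datum, a real constant, or the sum, difference, product, quotient or square root of earlier quantities. Sums and differences will be called *additions*, and the other three operations *multiplications*.

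The data for (1) or (2) are the elements of $v$ and the nontrivial elements of the factors. They are *admissible* if the factors have positive diagonals and the modified matrix is positive definite. A program *solves* the problem if, on some nonempty open set of admissible data, all its quantities are defined and include the nontrivial elements of the modified factors. Nothing is assumed about stability or storage. A finite algorithm that branches on comparisons follows a single path on some open set, so our bounds apply to its worst case.

We shall use the first stage of the modification. Write

$$L=\begin{bmatrix}1&\\ l&L_1\end{bmatrix},\quad D=\begin{bmatrix}d&\\&D_1\end{bmatrix},\quad G=\begin{bmatrix}a&\\x&G_1\end{bmatrix},\quad v=\begin{bmatrix}p\\z\end{bmatrix},$$

where $p$ is now a scalar. Multiplying out (1) gives

$$\bar d=d+\sigma p^2,\qquad \bar l=(dl+\sigma pz)/\bar d=l+\beta(z-pl),\qquad \beta=\sigma p/\bar d, \tag{4}$$

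and multiplying out (2) gives

$$\bar a=(a^2+\sigma p^2)^{1/2},\qquad \bar x=cx+\sigma sz,\qquad c=a/\bar a,\quad s=p/\bar a. \tag{5}$$

Note that $c^2+\sigma s^2=1$. In both cases the remaining results are those of the *reduced problem* of order $m-1$, with data $(L_1,D_1,w)$ or $(G_1,w)$, where

$$w=(d/\bar d)^{1/2}(z-pl)=cz-sx. \tag{6}$$

Admissible data are *regular* if $p$ and all elements of $l,z,\bar l$ and $w$ are nonzero and, when $m>1$, the reduced data are regular. The passage to the reduced data is a continuous open map. Hence, by induction, the regular data form a dense open subset of the admissible data.

Let $J$ be the Jacobian matrix of the results of the reduced problem with respect to $w$. At regular data *the columns of $J$ are linearly independent*. For if $Jy=0$, differentiating the reduced form of (1) or (2) gives $yw^T+wy^T=0$, so that $y=0$.

**3. The Cost of Modifying the Factors.** The following proofs use Lemma A1, which bounds $\rho$ by the number of operations in a program, and Lemma A2, which shows how much $\rho$ falls on restriction to a subspace.

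THEOREM 1 (ADDITIONS). *Every program that solves* (1) *or* (2) *contains at least $m^2$ additions, whatever the number of its multiplications. This bound is attained for both problems.*

*Proof.* The pair $(L,D)$ and the matrix $G$ can be computed from each other without additions. It is therefore enough to consider (1), for which (3) attains the bound.

Take the logarithms of the moduli of the data as variables. At regular data, let $K_m$ be the span of the forms $(\log|f|)''$, where $f$ runs through the results. By Lemma A1 it suffices to prove that $\rho(K_m^*)\ge m^2$. Define the linear forms

$$\pi=\delta\log(p^2/d),\qquad \xi_r=\delta\log|pl_r/z_r|,\quad r=1,\dots,m-1.$$

Then $\delta\log|dl_r/(pz_r)|=\xi_r-\pi$. Applying formula (12) of the Appendix to (4) and (6), we have

$$
\begin{aligned}
(\log\bar d)''&=\kappa_0\pi^2,\\
(\log|\bar l_r|)''&=\kappa_r(\xi_r-\pi)^2-\kappa_0\pi^2,\\
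(\log|w_r|)''&=\kappa_r'\xi_r^2-\tfrac12\kappa_0\pi^2,
\end{aligned}
$$

where $\kappa_0,\kappa_r$ and $\kappa_r'$ are nonzero. The first equation settles the case $m=1$.

Let $m>1$, and let $\zeta$ be the vector of differentials of the logarithms of the reduced data. For a result $f_k$ of the reduced problem, the chain rule gives

$$(\log|f_k|)''=q_k(\zeta)+\sum_r(J_{kr}w_r/f_k)(\log|w_r|)'',$$

where the $q_k$ span $K_{m-1}$. Consequently $K_m^*$ is spanned by

$$\pi\pi^*,\qquad(\xi_r-\pi)(\xi_r^*-\pi^*),\qquad q_k(\zeta,\zeta^*)+\sum_rC_{kr}\xi_r\xi_r^*, \tag{7}$$

where a star denotes evaluation at $x^*$. The matrix $C$ is obtained from $J$ by nonsingular row and column scalings, so its columns are independent.

The forms $\pi,\xi,\zeta$ can be given arbitrary values. To see this, keep $p$ fixed and vary $d$ to obtain $\pi$. Since $\delta\log|w_r|$ differs from $\delta\log|z_r|$ by a combination of $\pi$ and $\xi_r$, its prescribed value determines the variation of $z_r$. Then vary $l_r$ to obtain $\xi_r$, and vary $L_1$ and $D_1$ as required. We may thus regard $\pi,\xi,\zeta$ and their starred copies as the coordinates in (7).

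Apply Lemma A2 with $X_0$ defined by $\xi_r^*=\pi^*$ for all $r$, with $U=0$, and with $Y$ spanned by the $m-1$ forms of the second kind in (7). The value of $\rho$ falls by at least $m-1$, and the forms that remain are

$$\pi\pi^*,\qquad q_k(\zeta,\zeta^*)+\pi^*\sum_rC_{kr}\xi_r.$$

Apply the lemma to these, with $X_0$ defined by $\pi^*=0$ and $Y$ spanned by $\pi\pi^*$. Let $U$ consist of the vectors whose only nonzero coordinates are the $\xi_r$. Conditions (a) and (b) are immediate, and (c) holds because $C$ has independent columns. The value of $\rho$ falls by at least $m$, and what remains is $K_{m-1}^*$. Hence

$$\rho(K_m^*)\ge 2m-1+\rho(K_{m-1}^*),$$

and the theorem follows by induction. □

THEOREM 2 (MULTIPLICATIONS). *Every program that solves* (1) *or* (2) *contains at least $m^2$ multiplications, even if additions and multiplications by constants are free.*

*Proof.* Let $H_m$ be the span of the forms $f''$ of the results, taken in the original variables at regular data. By Lemma A1 it suffices to prove that $\rho(H_m)\ge m^2$. Clearly $\rho(H_1)\ge1$. We show for each problem that

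$$\rho(H_m)\ge 2m-1+\rho(H_{m-1}). \tag{8}$$

A subscript $0$ will mark a value frozen at the given point. A vector is null for $f''$ exactly when the derivative of $f$ along that vector is stationary at the point.

*Problem* (1). Let $X_0$ be defined by $\delta p=0$, and let $Y$ be spanned by $\bar d''=2\sigma(\delta p)^2$. Let $U$ consist of the vectors with

$$\delta l=y,\qquad \delta z=p_0y,\qquad y\in\mathbb R^{m-1},$$

and all other components zero. Along such a vector the derivatives of $\bar d$, $\bar l$ and the reduced results are, respectively,

$$0,\qquad \{1+\beta(p_0-p)\}y,\qquad (d/\bar d)^{1/2}(p_0-p)Jy.$$

These are constant when $p=p_0$, so conditions (a) and (b) of Lemma A2 hold. The derivative of the second with respect to $p$ is $-\beta y$ at the given point, and this proves (c). Thus restriction to $\delta p=0$ lowers $\rho$ by at least $m$.

Now keep $p$ fixed and restrict further to $\delta d=0$. Take $U=0$, and let $Y$ be spanned by the forms $\bar l_r''$. These vanish on the new subspace, because $\bar l$ is linear in $l$ and $z$. They are independent, because $\bar l_r''$ alone contains a term in $\delta d\,\delta z_r$, its coefficient being $-2\sigma p/\bar d^{\,2}\ne0$. Thus $\rho$ falls by at least $m-1$ more.

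With $p$ and $d$ fixed, the reduced data are a linear function of the remaining data, and this function is onto. The space that remains therefore has the same value of $\rho$ as $H_{m-1}$, which proves (8).

*Problem* (2). Let $X_0$ be defined by $\delta a=\delta p=0$, and let $Y$ be spanned by $\bar a''$ and the $\bar x_r''$. These forms vanish on $X_0$. They are independent, because $\bar a''\ne0$ and $\bar x_r''$ alone contains a term in $\delta p\,\delta z_r$, its coefficient being $2\sigma a^2/\bar a^3$.

Let $U$ consist of the vectors with $\delta x=c_0y$, $\delta z=s_0y$ and all other components zero. Along such a vector the derivatives of $\bar a$, $\bar x$ and the reduced results are

$$0,\qquad(cc_0+\sigma ss_0)y,\qquad(cs_0-sc_0)Jy.$$

The second is stationary at the given point, since $c^2+\sigma s^2=1$. This completes condition (a). All three are constant when $a=a_0$ and $p=p_0$, which gives (b). The derivative of the third with respect to $p$ is $-(c^2/a)Jy$ at the given point, which gives (c). Hence $\rho$ falls by at least $m+(m-1)$, and (8) follows as before. □

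Together the theorems show that the least total number of operations for (1) lies between $2m^2$ and $2m^2+4m$.

3.1. *Use of the Special Matrices.* From now on $p$ and $\beta$ are again vectors. When a column is deleted from LDV factors, $p=L^{-1}v$ is obtained from $V$ and no forward substitution is needed. Knowing $p$ in place of $v$ saves only $O(m)$ operations.

COROLLARY 1. *If the data for* (1) *are $L$, $D$ and $p$, then $m^2-m+1$ additions are necessary and sufficient, and at least $m^2-2m$ multiplications are necessary.*

*Proof.* By (4), we have $v_1=p_1$ and $v_r=(\bar d_1\bar l_{r1}-d_1l_{r1})/(\sigma p_1)$ for $r>1$. A program can therefore be extended, with $m-1$ additions and $2m$ multiplications, to compute $\Phi(L,D,p)=(L,D,Lp)$ as well. For each result $f(L,D,v)$,

$$f''\circ\delta\Phi=(f\circ\Phi)''-\sum_i(\partial_if)\,\Phi_i''.$$

Since $\delta\Phi$ is invertible, the second derivatives of the extended program span a space containing a copy of $H_m$. The same argument in logarithmic variables gives a copy of $K_m$. The extended program thus has at least $m^2$ operations of each kind.

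To attain the bound on additions, use (3) but compute the vectors $v^{(j)}$ backwards, from $v_r^{(r)}=p_r$ and $v_r^{(j)}=v_r^{(j+1)}+p_jl_{rj}$ for $2\le j<r$. □

When a column is added, $V$ is premultiplied by

$$\hat V=\begin{bmatrix}\widetilde M^T-\beta p^T&\beta\\-p^T&1\end{bmatrix},$$

where $\beta$ is generated from $p$ and $D$ by (3) with $\sigma=1$. One product with $\hat V$ costs $2m$ operations of each kind. Almost nothing is gained by forming many products together.

COROLLARY 2. *Let a program have as data $p$, $D$ and an unrestricted $(m+1)\times N$ matrix $Z$, and let $\beta$ be supplied free. If it computes $\hat VZ$, it contains at least $2mN$ additions and at least $2mN-4(m+N)$ multiplications.*

*Proof.* Consider (3) for a problem of order $m+N$. In each row $r>m$, the first $m$ stages multiply $(l_{r1},\dots,l_{rm},v_r)^T$ by $\hat V$. This accounts for $2mN$ operations of each kind. Replace them by the given program and apply Theorems 1 and 2. □

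**4. Modification of the Ordinary Cholesky Factor.** In the notation of (5) and (6), put $\tau=\sigma s/(1+c)$. Then $|\tau|<1$ and $\tau s=1-c$, and it follows that

$$e=x+\tau z,\qquad w=z-se,\qquad \bar x=e+\tau w. \tag{9}$$

If we hold $\tau z$ and $\tau w$ in place of $z$ and $w$, only one multiplication per element remains. The factorization (9) is the three-shear form of a rotation (Paeth (1986)), and its scaled version is the one-multiplier section of digital filtering (Gray and Markel (1973)). It is useful here because all the rotations share one vector, and only that vector need be scaled. A second multiplication carries it from one scale to the next:

$$
\left.\begin{array}{l}
\text{(i) define } h=v,\ \lambda=1;\\
\text{(ii) for } j=1,2,\dots,m \text{ set } b=h_j/\lambda;\\
\qquad\text{if } b=0 \text{ leave column } j \text{ unchanged, otherwise set}\\
\qquad \bar g_{jj}=(g_{jj}^2+\sigma b^2)^{1/2},\quad \lambda'=\sigma b/(g_{jj}+\bar g_{jj}),\\
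\qquad \kappa=\lambda'b/\bar g_{jj},\quad \mu=\lambda'/\lambda,\quad \lambda=\lambda',\\
\qquad f=\mu h_r,\quad e=g_{rj}+f,\quad h_r=f-\kappa e,\quad \bar g_{rj}=e+h_r,\quad r>j.
\end{array}\right\} \tag{10}
$$

When $\sigma=-1$, the radicand is to be computed as $(g_{jj}-b)(g_{jj}+b)$. The scale $\lambda$ depends only on the current rotation, so no product of scale factors accumulates.

THEOREM 3 (MODIFYING $G$). *The recurrence relations* (10) *solve* (2) *with at most $m^2+7m$ multiplications and $3m(m+1)/2$ additions.*

*Suppose that every operation has relative error at most $\epsilon$, that there is no underflow or overflow, and that every computed radicand is positive. There is an absolute constant $k$ such that, if $km\epsilon\le1$, the computed factor satisfies*

$$\bar G\bar G^T=GG^T+\sigma vv^T+E,\qquad |E_{ri}|\le km\epsilon\,\omega_r\omega_i,$$

*where $\omega_r^2=v_r^2+\sum_jg_{rj}^2$.*

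*Proof.* Let $z^{(j)}$ have elements $h_r/\lambda$ for $r\ge j$, taken at the start of stage $j$, and zeros elsewhere. Thus $z^{(1)}=v$ and $z^{(m+1)}=0$. In exact arithmetic $\lambda'=\tau$ and $\kappa=\tau s$, so stage $j$ applies (9) to $z^{(j)}$ and the $j$th column of $G$. Outside its inner loop, a stage takes at most eight multiplications and three additions. This proves the first statement.

For the computed quantities, define

$$N_r=\max_j\bigl(|g_{rj}|+|z_r^{(j)}|+|\bar g_{rj}|+|z_r^{(j+1)}|\bigr).$$

Lemma A3 gives an absolute constant $k_1$ such that

$$\bigl|\bar g_{rj}\bar g_{ij}+\sigma z_r^{(j+1)}z_i^{(j+1)}-g_{rj}g_{ij}-\sigma z_r^{(j)}z_i^{(j)}\bigr|\le k_1\epsilon N_rN_i. \tag{11}$$

Put $i=r$. Sum over an initial range of $j$ if $\sigma=1$, and over a final range if $\sigma=-1$. In either case the terms in $z$ telescope, and we find that every $\bar g_{rj}^2$ and every $(z_r^{(j)})^2$ is at most $\omega_r^2+k_1m\epsilon N_r^2$. Hence

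$$N_r^2\le16(\omega_r^2+k_1m\epsilon N_r^2).$$

If $32k_1m\epsilon\le1$, this gives $N_r^2\le32\omega_r^2$. Summing (11) over all $j$ proves the result with $k=32k_1$. □

For (2), the bounds on additions and on multiplications are attained (the latter to leading order) by different programs. The least total number of operations for (2) lies between $2m^2$ and $5m^2/2+O(m)$, and we have not determined it.

**5. Deleting and Replacing Columns.** The two methods of this section are given to settle operation counts in exact arithmetic. They divide by quantities that may be small, and we do not claim that they are numerically stable.

5.1. *The Safeguarded Subtraction.* For $\sigma=-1$, Gill, Murray and Saunders (1975) first solve $Lp=v$ and replace $1-p^TD^{-1}p$ by a positive number if necessary. Only then do they generate $\bar D$ and $\beta$, in $O(m)$ operations, and form $L\widetilde M$. The vectors $v^{(j)}$ are thereby computed twice. Saving them would take $m^2/2$ extra locations, but neither cost is necessary.

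THEOREM 4 (DEFERRING THE CHOICE OF $\beta$). *Given $L$ and $v$, one can compute $p=L^{-1}v$, then accept any vector $\beta$, and finish with $L\widetilde M(p,\beta)$ in the locations of $L$. The whole process takes $m^2+O(m)$ operations of each kind and $O(m)$ extra locations.*

*Proof.* Let $l_j$ be the $j$th column of $L$. When $p_j\ne0$, put $u_j=v^{(j)}/p_j$, where $v^{(j)}=\sum_{i\ge j}p_il_i$. The following process computes $p$ and overwrites each such $l_j$ by $u_j$:

(i) define $h=v$, $\lambda=1$;

(ii) for $j=1,\dots,m$ set $p_j=\lambda h_j$ and, if $p_j\ne0$, set $\lambda=p_j$ and

$$f=h_r/h_j,\qquad h_r=f-l_{rj},\qquad l_{rj}=f,\qquad r>j.$$

Indeed, $v_r^{(j)}=\lambda h_r$ for $r\ge j$ at the start of stage $j$.

The required columns are $\bar l_j=l_j+\beta_jv^{(j+1)}$. Let $k$ be the first index greater than $j$ with $p_k\ne0$. If there is none, then $v^{(j+1)}=0$ and the stored column is already $\bar l_j$. Otherwise $v^{(j+1)}=p_ku_k$, and

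$$\bar l_j=\begin{cases}u_j+p_k(\beta_j-1/p_j)u_k,&p_j\ne0,\\ l_j+p_k\beta_ju_k,&p_j=0.\end{cases}$$

These columns can be formed in place in order of increasing $j$. Each of the two passes takes at most one addition and one multiplication per element, apart from $O(m)$ operations. □

5.2. *Replacing a Column.* Adding one column and deleting another by two applications of (3) takes $2m^2+O(m)$ multiplications. A quarter of these can be saved by the inner-product identity of Winograd (1968), at the price of extra additions.

THEOREM 5 (A MODIFICATION OF RANK TWO). *Let $W$ be $m\times2$, let $S$ be symmetric of order two, and let $LDL^T+WSW^T$ be positive definite. If every two consecutive rows of $L^{-1}W$ are linearly independent, the factors $\bar L$ and $\bar D$ of this matrix can be computed with $3m^2/2+O(m)$ multiplications.*

*Proof.* Let $p_j^T$ be the $j$th row of $L^{-1}W$ and put $S_1=S$. The calculation that gave (4) gives the relations of Bennett (1965),

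$$\bar d_j=d_j+p_j^TS_jp_j,\qquad \beta_j=S_jp_j/\bar d_j,\qquad S_{j+1}=S_j-\bar d_j\beta_j\beta_j^T.$$

In row $r$, if $w_1^T$ is the $r$th row of $W$, it gives

$$w_{j+1}=w_j-l_{rj}p_j,\qquad \bar l_{rj}=l_{rj}+\beta_j^Tw_{j+1}\quad(j<r),\qquad p_r=w_r.$$

We process the rows in order, treating the first four directly. Let $[x,y]$ be the determinant of two 2-vectors, and in row $r$ define

$$u_j=[p_j,w_j]/[p_{j-1},p_j],\qquad 2\le j<r.$$

Since $[p_{j-1},w_{j-1}]=[p_{j-1},w_j]$, the numbers $u_{j-1}$ and $u_j$ are the coordinates of $w_j$ in a basis depending only on $p_{j-2},p_{j-1}$ and $p_j$. Also

$$u_{j+1}=l_{rj}+[p_{j+1},w_j]/[p_j,p_{j+1}].$$

For $3\le j\le r-2$ we therefore have

$$u_{j+1}=l_{rj}+a_ju_{j-1}+b_ju_j,\qquad \bar l_{r,j-1}=l_{r,j-1}+a_j'u_{j-1}+b_j'u_j.$$

The coefficients are known from earlier rows and do not depend on $r$. They and the products $a_jb_j$, $a_j'b_j'$ cost $O(m)$ operations in all. Now

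$$a_ju_{j-1}+b_ju_j=(u_{j-1}+b_j)(u_j+a_j)-u_{j-1}u_j-a_jb_j,$$

and the product $u_{j-1}u_j$ serves for the primed expression as well. Each step thus takes three multiplications. The quantities $u_2,u_3,\bar l_{r1}$ at the start of the row, and $w_{r-1},w_r,\bar l_{r,r-2},\bar l_{r,r-1}$ at its end, take $O(1)$ operations. □

**Appendix.** The three lemmas used above concern:

(a) the second derivatives of the quantities in a program;

(b) the effect of a restriction on a space of quadratic forms;

(c) the rounding errors in one stage of (10).

LEMMA A1 (SECOND DERIVATIVES OF A PROGRAM). *Let a program be defined on a nonempty open set. Suppose that it has $n_+$ additions and $n_\times$ multiplications, not counting multiplications by constants. There is a nonempty open subset on which every quantity $f$ is smooth and is either identically zero or nowhere zero. At each point of this subset:*

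(a) *the span $H$ of the forms $f''$ satisfies $\rho(H)\le n_\times$;*

(b) *with the logarithms of the moduli of the data as variables, the span $K$ of the forms $(\log|f|)''$, for $f\ne0$, satisfies $\rho(K^*)\le n_+$.*

*Proof.* The subset is found by taking the quantities in order. If the earlier ones have the stated property, the next is smooth. Unless it vanishes identically, we discard its zeros.

For (a), the data and the constants have zero second derivatives, and

$$
\begin{aligned}
f=a\pm b:&\quad f''=a''\pm b'',\\
f=ab:&\quad f''=ba''+ab''+2\,\delta a\,\delta b,\\
f=a/b:&\quad bf''=a''-fb''-2\,\delta f\,\delta b,\\
f=a^{1/2}\ne0:&\quad 2ff''=a''-2(\delta f)^2.
\end{aligned}
$$

Each counted multiplication introduces at most one product of linear forms, and no other step introduces any.

For (b), the logarithm of the modulus of a nonzero product, quotient or square root is a linear combination of earlier logarithms. The same is true of a sum with a zero operand. If $a$, $b$ and $f=a\pm b$ are all nonzero, differentiating twice gives

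$$(\log|f|)''=\frac af(\log|a|)''\pm\frac bf(\log|b|)''\pm\frac{ab}{f^2}\bigl(\delta\log|b/a|\bigr)^2. \tag{12}$$

Hence $K$ lies in the span of at most $n_+$ squares $\alpha(x)^2$ of linear forms, and $K^*$ lies in the span of the corresponding products $\alpha(x)\alpha(x^*)$. □

LEMMA A2 (RESTRICTION). *Let $H$ be a space of quadratic forms on $X$, and let $Y\subset H$ and $U\subset X_0\subset X$ be subspaces. Suppose that*

(a) *every form in $Y$ vanishes on $X_0$, and every vector in $U$ is null for it;*

(b) *every vector in $U$ is null for every form in $H|X_0$;*

(c) *no nonzero vector in $U$ is null for all the forms in $H$.*

*Then*

$$\rho(H)\ge\dim U+\dim Y+\rho(H|X_0).$$

*Proof.* Choose $\rho(H)$ products of linear forms whose span $P$ contains $H$. We use induction on $\dim U$.

Suppose that $U=0$. Since $Y$ lies in the kernel of the restriction to $X_0$, we have $\dim(P|X_0)\le\rho(H)-\dim Y$. A basis for $P|X_0$ can be chosen from the restricted products, and the result follows.

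Otherwise take a nonzero $u\in U$. By (c), some factor of one of the products is nonzero at $u$. Let $X'$ be the kernel of that factor, and put $X_0'=X_0\cap X'$ and $U'=U\cap X'$. These three spaces are complements of the span of $u$ in $X$, $X_0$ and $U$. One product vanishes on $X'$, so

$$\rho(H|X')\le\rho(H)-1.$$

By (a), the forms in $Y$ are unchanged by translation along $u$, so $\dim(Y|X')=\dim Y$. By (b), the same is true of the forms in $H|X_0$, so $\rho(H|X_0')=\rho(H|X_0)$.

Conditions (a) and (b) are inherited by $H|X'$, $Y|X'$, $U'$ and $X_0'$. To check (c), let $u'\in U'$ be null for all of $H|X'$. By (b), $q(u',u)=0$ for every $q\in H$. Thus $u'$ is null for all of $H$, and $u'=0$. Since $\dim U'=\dim U-1$, the induction hypothesis completes the proof. □

LEMMA A3 (ROUNDING ERRORS IN ONE STAGE). *Under the arithmetic assumptions of Theorem* 3, *let $x$ and $\bar x$ be the $j$th columns of $G$ and of the computed $\bar G$. Let $z=z^{(j)}$ and $w=z^{(j+1)}$ be formed exactly from the computed values of $h$ and $\lambda$, and put $n_r=|x_r|+|z_r|+|\bar x_r|+|w_r|$. There is an absolute constant $k_1\ge1$ such that, if $\epsilon\le1/32$,*

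$$|\bar x_r\bar x_i+\sigma w_rw_i-x_rx_i-\sigma z_rz_i|\le k_1\epsilon\,n_rn_i.$$

*Proof.* If $b=0$ the left-hand side vanishes. Otherwise let $\bar a,c,s$ and $\tau$ be the exact quantities of (5) and (9) for $a=g_{jj}$ and $p$ equal to the computed $b$. All constants implied below are absolute.

The radicand is a sum of squares, or the product of a sum and a difference of stored numbers. It is therefore computed with the correct sign and with relative error $O(\epsilon)$. Since $g_{jj}+\bar g_{jj}$ is a sum of positive numbers, we obtain

$$\bar g_{jj}=\bar a(1+O(\epsilon)),\qquad \lambda'=\tau(1+O(\epsilon)),\qquad \kappa=\lambda's(1+O(\epsilon)).$$

Let $r>j$. We have $f=\lambda'z_r(1+O(\epsilon))$, and dividing the computed equation for $h_r$ by $\lambda'$ gives

$$w_r(1+O(\epsilon))=z_r(1+O(\epsilon))-se(1+O(\epsilon)).$$

It follows that $|se|=O(n_r)$, however large $s$ may be. Since $|\tau|<1$, the computed quantities satisfy

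$$e=x_r+\tau z_r+\eta_1,\qquad w_r=z_r-se+\eta_2,\qquad \bar x_r=e+\tau w_r+\eta_3,$$

where each $\eta_i$ is $O(\epsilon n_r)$. Thus (9) holds exactly when $x_r,z_r,w_r,\bar x_r$ are replaced by

$$x_r+\eta_1,\qquad z_r,\qquad w_r-\eta_2,\qquad \bar x_r-\eta_3-\tau\eta_2.$$

For $r=j$, it holds exactly for the values $a,b,0,\bar a$, which differ from $x_j,z_j,w_j,\bar x_j$ by $O(\epsilon n_j)$. For $r<j$, all four elements are zero.

Vectors that satisfy (9) exactly also satisfy $\bar x\bar x^T+\sigma ww^T=xx^T+\sigma zz^T$, because $c^2+\sigma s^2=1$. Expanding this identity for the perturbed vectors proves the lemma. □
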